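# Posterior Matching for the Gaussian MAC with Feedback: Three Message Points for the Two-User Capacity Region, and $2^M-1$ for an $M$-User Corner Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the posterior matching scheme for the real Gaussian multiple access channel (MAC) with noiseless feedback, each sender refines one real message point. We ask how many message points are needed to reach a prescribed rate vector. Our constructions use posterior matching alone and have doubly exponential error decay. Our lower bounds hold for all linear-feedback codes, with arbitrary constellations, time-varying coefficients and decoders. For two users, three message points in total achieve every point of the feedback capacity region, without the non-feedback code that Ozarow superimposes. Two message points achieve no maximal point other than the sum-capacity point. For $M$ users and any positive powers, a successive-cancellation corner point is achievable if and only if the $m$-th user in the cancellation order has at least $2^{m-1}$ message points. If some user has fewer, then at high power a fixed fraction of some user's rate is lost, provided the corner rates remain comparable. In particular, with three or more users, no linear-feedback code with one complex message point per user achieves the whole capacity region.

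## I. Introduction

Schalkwijk and Kailath [2] showed that the capacity of the Gaussian channel with feedback is achieved by placing the message on the real line and repeatedly correcting the receiver's estimate of it. Ozarow [3] found the feedback capacity region of the two-user Gaussian MAC. He reached the sum-capacity point with one real message point per user. For the rest of the boundary, one user splits its rate and superimposes a non-feedback code, whose dimension grows with the block length. Kramer [5] treated $M$ users with one complex message point each. For equal powers, his code was shown to be sum-rate optimal among linear-feedback codes by Ardestanizadeh, Wigger, Kim and Javidi [6], and among all codes by Sula, Gastpar and Kramer [7]. The general linear schemes of [8] and [9] combine a linear inner code with a non-feedback outer code.

Shayevitz and Feder [4] identified posterior matching as the principle behind estimate correction, and Truong [1] carried it to the Gaussian MAC. In his scheme every sender matches the posterior of a single message point, and there is no outer code. It attains Ozarow's sum-capacity point, and Kramer's sum rate when a Hadamard matrix of order $M$ is available. This suggests a question. *Can posterior matching alone reach the other rate vectors, and how many message points does it need?* The dimension of the message point is a parameter of the code class in [6], but we know of no earlier work that determines how large it must be.

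We answer the question for the whole two-user region and for the corner points of the $M$-user channel.

- For two users, one message point at one sender and two at the other achieve every point of Ozarow's region. Among linear-feedback codes, three are necessary at every maximal point except the sum-capacity point (Theorem II).
- For $M$ users, linear-feedback codes need exactly $1,2,4,\dots,2^{M-1}$ message points at a successive-cancellation corner (Theorem III).
- The lower bound is uniform over powers for which the corner rates are comparable and bounded away from zero. A missing message point therefore costs degrees of freedom (Theorem IV).

We also show that posterior matching with finitely many message points approaches every rate vector of the linear-feedback capacity region.

The conclusion of [7] asks whether Kramer's Fourier-modulated code achieves the whole capacity region of the symmetric channel. For $M\ge3$, Theorem III shows that the code by itself, with one complex message point per user, does not, whatever its gains and frequencies.

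Dividing a sender into virtual users is the rate-splitting idea of [3] and of Rimoldi and Urbanke [10]. In our schemes each virtual user is a single real number rather than a codebook. The constructions are short, and most of the work is in the lower bound.

Section II fixes the model. Section III introduces posterior matching with several message points, and Section IV analyzes its error probability. Section V gives the schemes for two and for $M$ users. Section VI proves the exponential lower bound, and Section VII concludes.

## II. Channel Model and Preliminaries

### A. Mathematical notations

Logarithms are natural, and $\operatorname{avg}x_i=\frac1n\sum_{i=1}^n x_i$. Centered jointly Gaussian variables form a Hilbert space with $\langle x,y\rangle=E[xy]$ and norm $\|x\|$. In it, conditional expectation is orthogonal projection and conditional variance is squared distance. The Euclidean norm is $|\cdot|$.

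Symmetric matrices are compared in the semidefinite order. A positive semidefinite matrix with $M$ diagonal blocks is at most $M$ times its block-diagonal part.

**Lemma I:** Let $x_1,\dots,x_n>0$ have mean $\bar x$, and put $g=\log\bar x-\operatorname{avg}\log x_i$. Then $\operatorname{avg}|\log(x_i/\bar x)|\le g+\sqrt{2g}$.

*Proof:* Put $t_i=x_i/\bar x$. Then $|\log t_i|\le-\log t_i+2(t_i-1)_+$, and the average of the right side is $g+\operatorname{avg}|t_i-1|$. Since $g$ is the relative entropy of the uniform distribution with respect to $(t_i/n)_i$, Pinsker's inequality gives $\operatorname{avg}|t_i-1|\le\sqrt{2g}$. ∎

### B. Gaussian multiple access channel with feedback

The channel is
$$Y_i=\sum_{m=1}^M X_{m,i}+Z_i,\qquad i=1,\dots,n,$$
with i.i.d. noise $Z_i\sim\mathcal N(0,1)$. The messages are independent and uniform on finite sets. At time $i$ every sender knows $Y^{i-1}$. Sender $m$ must satisfy $\operatorname{avg}E[X_{m,i}^2]\le P_m$, where $P_m>0$.

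Following [6], a *linear-feedback code of dimension* $d=(d_1,\dots,d_M)$ maps the message of sender $m$, in an arbitrary way, to a vector in $\mathbb R^{d_m}$. The coordinates of this vector are the sender's *message points*. The input $X_{m,i}$ is an affine function of this vector and $Y^{i-1}$, with deterministic coefficients that may depend on $i$ and $n$. The decoder is arbitrary.

Let $\mathcal R(d)$ be the closure of the set of rate vectors achieved by such codes with vanishing error probability. It is closed downward and increases with $d$. Let $\mathcal R_{\rm lin}$ be the corresponding region when $d$ may grow with $n$.

Put
$$N_m=1+\sum_{j>m}P_j\quad(0\le m\le M),\qquad R_m^*=\frac12\log\frac{N_{m-1}}{N_m}. \tag{1}$$
The vector $R^*$ is the *corner point* for the cancellation order $1,2,\dots,M$. The capacity region without feedback is a polymatroid. Every point of a polymatroid is dominated by a convex combination of its $M!$ corner points, one for each order [12].

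*Remark:* The point $R^*$ is maximal in the feedback capacity region as well. By the cut-set bound [11], each achievable $R$ satisfies
$$\sum_{j\ge m}R_j\le\tfrac12\log\Big(1+\operatorname{Var}\Big(\sum_{j\ge m}X_j\,\Big|\,X_1,\dots,X_{m-1}\Big)\Big)\quad\text{for all }m,$$
for some Gaussian vector with $\operatorname{Var}X_m\le P_m$. If $R\ge R^*$, taking $m=M,\dots,1$ in turn shows that $X_m$ has variance $P_m$ and is independent of $X_1,\dots,X_{m-1}$. Hence $R=R^*$.

## III. Posterior Matching with Several Message Points

### A. One message point

Let $\Theta$ be uniform on $(0,1)$ and let $\Phi$ be the standard normal c.d.f. Posterior matching [4] forms the variable
$$U_i=\Phi^{-1}\big(F_{\Theta|Y^{i-1}}(\Theta\,|\,Y^{i-1})\big).$$
In [1], sender $m$ transmits $\pm\sqrt{P_m}$ times its own matched variable. When $\xi=\Phi^{-1}(\Theta)$ and the outputs are jointly Gaussian, $U_i$ is the *residual* $\xi-E[\xi|Y^{i-1}]$ scaled to unit variance.

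### B. Several message points

We let sender $m$ match $d_m$ message points and transmit a deterministic linear combination of the matched variables. It will be useful to allow the points of different senders to be dependent.

A *scheme* of length $n$ and dimension $d$ consists of:

- a centered Gaussian vector $\xi=(\xi_1,\dots,\xi_M)$, with $\xi_m\in\mathbb R^{d_m}$, which is independent of the noise and whose covariance $\Gamma$ is positive definite with identity diagonal blocks;
- coefficient vectors $a_{m,i}\in\mathbb R^{d_m}$ for $1\le i\le n$.

The scheme is *independent* if $\Gamma=I$. Define
$$V_{m,i}=a_{m,i}^T\xi_m,\qquad \tilde Y_i=\sum_mV_{m,i}+Z_i,\qquad X_{m,i}=V_{m,i}-E[V_{m,i}|\tilde Y^{i-1}].$$
The channel output is then $Y_i=\tilde Y_i-E[\tilde Y_i|\tilde Y^{i-1}]$. So $Y^i$ and $\tilde Y^i$ span the same space, and sender $m$ can compute $X_{m,i}$.

Write $p_{m,i}=\|X_{m,i}\|^2$ and $D=\sum_m d_m$. Let $a_i\in\mathbb R^D$ stack the vectors $a_{m,i}$, and put $G=\sum_i a_ia_i^T$, with diagonal blocks $G_m$. For $S\subseteq\{1,\dots,M\}$ let
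$$h(S)=\frac12\sum_i\log\operatorname{Var}(Y_i|\xi_S,Y^{i-1})=\frac12\log\det\big(I+\operatorname{Cov}(\xi|\xi_S)\,G\big). \tag{2}$$
Then $I(\xi_S;Y^n)=h(\emptyset)-h(S)$.

The posterior covariance
$$\operatorname{Cov}(\xi|Y^t)=\Big(\Gamma^{-1}+\sum_{i\le t}a_ia_i^T\Big)^{-1} \tag{3}$$
is positive definite. We may therefore *restart* a scheme after time $t$ by replacing each $\xi_m$ with its whitened residual. The remaining steps form a scheme of the same dimension and with the same inputs. Its variances and mutual informations are those of the original scheme conditioned on $Y^t$.

**Lemma II:** If $R\in\mathcal R(d)$, there are independent schemes of dimension $d$ and lengths $n\to\infty$ such that $\operatorname{avg}p_{m,i}\le P_m$ for all $m$ and
$$h(S)\ge n\sum_{m\notin S}R_m-o(n)\quad\text{for all }S.$$
The same holds for $R\in\mathcal R_{\rm lin}$, with dimensions depending on $n$.

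*Proof:* This is the Gaussian replacement argument of [6, Lemma 1]. The details are in the Appendix. ∎

The next lemma is used in both the constructions and the lower bound. For independent schemes of fixed dimension and bounded power, it says that decoding each user separately costs only $O(\log n)$ nats.

**Lemma III:** In any scheme, let $K_m=\operatorname{Cov}(\xi_m|Y^n)$ and $\beta_m=1+\sum_ip_{m,i}$. Then $K_m\le\beta_m(I+G_m)^{-1}$, and so
$$I(\xi_m;Y^n)\ge\frac12\log\det(I+G_m)-\frac{d_m}2\log\beta_m. \tag{4}$$

*Proof:* We have $\operatorname{tr}(G_mK_m)=\sum_i\operatorname{Var}(V_{m,i}|Y^n)\le\sum_ip_{m,i}$ and $K_m\le I$. Hence $K_m^{1/2}(I+G_m)K_m^{1/2}\le\beta_mI$. Finally, $I(\xi_m;Y^n)=-\frac12\log\det K_m$. ∎

## IV. Error Analysis

**Theorem I:** Suppose that for all large $n$ there is an independent scheme of length $n$ and fixed dimension $d$ with $\operatorname{avg}p_{m,i}\le P_m$, and that $\liminf\frac1nI(\xi_m;Y^n)\ge R_m$ for all $m$. Then $R\in\mathcal R(d)$. Moreover, for every $\epsilon>0$ the rates $(R_m-\epsilon)_+$ are achieved with error probability at most $\exp(-e^{\delta n})$, for some $\delta>0$ and all large $n$.

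*Proof:* Rotate each $\xi_m$ so that $K_m$ is diagonal, and fix $0<\delta<\epsilon/D$. For a coordinate with posterior variance $k$, divide $[-1,1]$ into $q=\lceil e^{-\delta n}k^{-1/2}\rceil$ equal intervals. Replace the coordinate by a uniformly chosen midpoint, and keep all the linear encoding and estimation maps.

The new coordinates are independent and centered, with variance less than one, so no power increases. The logarithm of the number of messages of sender $m$ is at least $I(\xi_m;Y^n)-d_m\delta n$.

The receiver decides on the midpoint nearest to the linear estimate. No error is possible if $q=1$. Otherwise half the spacing is $1/q\ge\frac12e^{\delta n}\sqrt k$. The estimation error is a linear form $f^T\xi+g^TZ^n$ with $|f|^2+|g|^2=k$, and now $|f^T\xi|\le\sqrt{Dk}$. For large $n$ the coordinate is therefore decoded wrongly with probability at most
$$2\exp\Big(-\tfrac12\big(\tfrac12e^{\delta n}-\sqrt D\big)^2\Big).$$
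A union bound over the $D$ coordinates completes the proof. ∎

## V. Posterior Matching Schemes for the Gaussian MAC with Feedback

### A. Encoding

At each time, the residuals of sender $m$ span a space of dimension $d_m$, and the sender transmits an element of variance $P_m$ in this space. With one message point, only a sign can be chosen. With more, the sender chooses the direction so as to obtain a prescribed correlation with the residuals of the lower-numbered senders. By (3), these choices can be computed in advance.

### B. Decoding

The receiver estimates every message point linearly and rounds it, as in Theorem I. No cancellation and no outer decoder are used.

### *Case 1: Two users*

Put
$$\sigma^2(\rho)=1+P_1+P_2+2\rho\sqrt{P_1P_2},\qquad B_m(\rho)=1+P_m(1-\rho^2).$$
Ozarow [3] proved that the feedback capacity region is the union, over $0\le\rho\le1$, of the sets of nonnegative pairs with
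$$R_1\le\tfrac12\log B_1,\qquad R_2\le\tfrac12\log B_2,\qquad R_1+R_2\le\tfrac12\log\sigma^2. \tag{5}$$
The equation $\sigma^2=B_1B_2$ has a unique root $\rho^*$ in $(0,1)$, and $\sigma^2<B_1B_2$ for $\rho<\rho^*$. For $0\le\rho\le\rho^*$ define
$$R(\rho)=\Big(\tfrac12\log\frac{\sigma^2}{B_2},\ \tfrac12\log B_2\Big),\qquad R'(\rho)=\Big(\tfrac12\log B_1,\ \tfrac12\log\frac{\sigma^2}{B_1}\Big).$$
These two arcs meet at the sum-capacity point $R(\rho^*)$.

Every point of the region is dominated by a point on the arcs. For $\rho\ge\rho^*$, the set (5) is dominated by $R(\rho^*)$. For $\rho<\rho^*$, it is dominated by the segment from $R(\rho)$ to $R'(\rho)$. The arcs join these endpoints by a continuous path whose sum rate is at least $\frac12\log\sigma^2(\rho)$. By the intermediate value theorem, each point of the segment is dominated by a point of that path.

**Theorem II:** The feedback capacity region of the two-user Gaussian MAC equals $\mathcal R(1,2)\cup\mathcal R(2,1)$. For $0\le\rho<\rho^*$, we have $R(\rho)\in\mathcal R(d_1,d_2)$ if and only if $d_1\ge1$ and $d_2\ge2$. The same holds for $R'(\rho)$ with the users exchanged.

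*Proof:* In a scheme with $d_1=1$, let
$$x_i=\frac{\operatorname{Var}(\xi_1|Y^i)}{\operatorname{Var}(\xi_1|\xi_2,Y^i)}.$$
Suppose $p_{1,i}>0$. Step $i$ multiplies the numerator by $\operatorname{Var}(Y_i|X_{1,i})/\operatorname{Var}Y_i$. It adds $a_{1,i}^2=p_{1,i}/\operatorname{Var}(\xi_1|Y^{i-1})$ to the reciprocal of the denominator. Hence
$$x_i=\frac{\operatorname{Var}(Y_i|X_{1,i})}{\operatorname{Var}Y_i}\,(x_{i-1}+p_{1,i}). \tag{6}$$

*Achievability.* Let $d=(1,2)$, $\Gamma=I$ and $0\le\rho\le\rho^*$. In the first step each sender transmits one coordinate with power $Q$. This gives $x_1=(1+Q)^2/(1+2Q)$, and we fix $Q$ so that $x_1\ge1/(1-\rho^2)$. A bounded number of idle steps at the end pays for this energy.

At each later active step, sender 1 transmits its residual with variance $P_1$. The residual plane of sender 2 contains a direction whose correlation with $X_{1,i}$ is $\sqrt{1-1/x_{i-1}}$, and a direction whose correlation is zero. If $x_{i-1}\ge1/(1-\rho^2)$, sender 2 can therefore transmit with variance $P_2$ and correlation exactly $\rho$. Then (6) gives
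$$x_i=\frac{B_2}{\sigma^2}(x_{i-1}+P_1)\ge\frac{B_1B_2}{\sigma^2(1-\rho^2)}\ge\frac1{1-\rho^2},$$
so the construction continues.

Each such step adds $\frac12\log(\sigma^2/B_2)$ to $I(\xi_1;Y^n)$. It adds $\frac12\log B_2$ to $h(\{1\})=\frac12\log\det(I+G_2)$. Lemma III and Theorem I give $R(\rho)\in\mathcal R(1,2)$. By symmetry $R'(\rho)\in\mathcal R(2,1)$. Together with Ozarow's converse, this proves the first assertion.

*Necessity.* Both coordinates of $R(\rho)$ are positive, so $d_1,d_2\ge1$. Suppose $R(\rho)\in\mathcal R(d_1,1)$, and take the schemes of Lemma II. Let $\hat X_i$ be the projection of $X_{2,i}$ on $\operatorname{span}(\xi_1,Y^{i-1})$, and put $u_i=p_{2,i}-\|\hat X_i\|^2$. Then $\operatorname{Var}(Y_i|\xi_1,Y^{i-1})=1+u_i$ and
$$\operatorname{Var}Y_i=1+p_{1,i}+p_{2,i}+2\langle X_{1,i},\hat X_i\rangle=1+u_i+\|X_{1,i}+\hat X_i\|^2. \tag{7}$$
Lemma II says that
$$\operatorname{avg}\log(1+u_i)\ge\log B_2-o(1),\qquad \operatorname{avg}\log\operatorname{Var}Y_i\ge\log\sigma^2-o(1). \tag{8}$$
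Jensen's inequality and the power constraints now give
$$\operatorname{avg}\|\hat X_i\|^2\le\rho^2P_2+o(1),\qquad \operatorname{avg}\langle X_{1,i},\hat X_i\rangle\ge\rho\sqrt{P_1P_2}-o(1).$$
By the Cauchy–Schwarz inequality, both are asymptotic equalities. With $\gamma=\rho\sqrt{P_2/P_1}$, it follows that
$$\operatorname{avg}\|\hat X_i-\gamma X_{1,i}\|^2\to0,\quad \operatorname{avg}(1+u_i)\le B_2+o(1),\quad \operatorname{avg}\operatorname{Var}Y_i\le\sigma^2+o(1).$$

By (8) and Lemma I, we can choose two consecutive steps in each scheme at which $1+u_i\to B_2$, $\operatorname{Var}Y_i\to\sigma^2$ and $\|\hat X_i-\gamma X_{1,i}\|\to0$. Since $\sigma^2-B_2=(1+\gamma)^2P_1$, equation (7) gives $p_{1,i}\to P_1$ at these steps. Hence $p_{2,i}\to P_2$, and the input correlation tends to $\rho$.

Because $d_2=1$, at both steps
$$\frac{\operatorname{Var}(\xi_2|Y^{i-1})}{\operatorname{Var}(\xi_2|\xi_1,Y^{i-1})}=\frac{p_{2,i}}{u_i}\to\frac1{1-\rho^2}.$$
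Recursion (6), with the users exchanged, then forces $\sigma^2=B_1B_2$. Thus $\rho=\rho^*$. ∎

### *Case 2: $M$ users*

**Theorem III:** Let $P_1,\dots,P_M>0$.

1. $R^*\in\mathcal R(d)$ if and only if $d_m\ge2^{m-1}$ for every $m$.
2. $\mathcal R(k,\dots,k)$ contains the capacity region without feedback if and only if $k\ge2^{M-1}$.

*Proof:* Necessity in both parts follows from Theorem IV below. For sufficiency, let $d_m=2^{m-1}$, and allow any $\Gamma$ for the moment.

The residuals of senders $1,\dots,m-1$ span a space of dimension $2^{m-1}-1<d_m$. So at every step sender $m$ can choose $X_{m,i}$ of variance $P_m$ orthogonal to that space. Then $X_{m,i}$ is independent of $(\xi_{<m},Y^{i-1})$. Consequently $Z_i+\sum_{j>m}X_{j,i}$ has variance $N_m$ and is independent of $(\xi_{\le m},Y^{i-1})$.

It follows that $\Lambda_i=\operatorname{Cov}(\xi_m|\xi_{<m},Y^i)$ satisfies
$$\Lambda_i^{-1}=\Lambda_{i-1}^{-1}+a_{m,i}a_{m,i}^T/N_m,\qquad a_{m,i}^T\Lambda_{i-1}a_{m,i}=P_m.$$
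Since $\Lambda_0\le I$ and $N_m\ge1$,
$$\det(I+G_m)\ge\det(I+\Lambda_0G_m/N_m)=(1+P_m/N_m)^n=e^{2nR_m^*}.$$
Lemma III gives, for every $\Gamma$,
$$I(\xi_m;Y^n)\ge nR_m^*-\frac{d_m}{2}\log(1+nP_m). \tag{9}$$
Taking $\Gamma=I$ and applying Theorem I proves part 1.

For part 2, start from $\Gamma=I$ and divide the block into one phase for each cancellation order. Restart at the beginning of each phase. The sender in position $j$ of that phase's order uses $2^{j-1}$ of its $k$ coordinates. The bound (9) does not depend on $\Gamma$, so by the chain rule and Theorem I every convex combination of corner points lies in $\mathcal R(k,\dots,k)$. ∎

The same construction can replace the outer codes of [8].

**Corollary I:** $\mathcal R_{\rm lin}$ is the closure of $\bigcup_d\mathcal R(d)$.

*Proof:* Let $R\in\mathcal R_{\rm lin}$ and $\epsilon>0$. Lemma II provides an independent *inner* scheme, with length $n_0$, dimension $(k_m)$ and function $h_0$, that meets the power constraints. It can be chosen so that $((R_m-\epsilon)_+)_m$ lies in the polymatroid
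$$\Big\{r\ge0:\ n_0\sum_{m\notin S}r_m\le h_0(S)\text{ for all }S\Big\}.$$
By time sharing with separate message points, it suffices to reach its corner for the order $1,\dots,M$.

Take $\Gamma=I$ and $d_m=k_m+\sum_{j<m}d_j$, and use frames of $n_0$ steps. At the start of each frame, sender $m$ selects $k_m$ orthonormal combinations of its residuals that are orthogonal to all residuals of the lower-numbered senders. Together these form a standard Gaussian vector, on which the inner scheme is run.

Given $\xi_{\le m}$ and the earlier frames, the selections of senders $j\le m$ are known and the others are still standard Gaussian. So each frame adds $h_0(\{1,\dots,m\})$ to $h(\{1,\dots,m\})$, and $I(\xi_m;Y^n|\xi_{<m})$ grows at the corner rate. By independence this information is at most $I(\xi_m;Y^n|\xi_j,\,j\ne m)=\frac12\log\det(I+G_m)$. Lemma III and Theorem I finish the proof. ∎

## VI. A Lower Bound on the Number of Message Points

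**Theorem IV:** Let $d_m<2^{m-1}$ for some $m$, and let $\kappa>0$. There is $c=c(d,\kappa)>0$ such that $(1-c)R^*\notin\mathcal R(d)$ for every power vector satisfying
$$\min_mR_m^*\ge\kappa\Big(1+\sum_jR_j^*\Big). \tag{10}$$

Every fixed vector of positive powers satisfies (10) for some $\kappa$. A single $\kappa$ also serves the whole family $P_m=P^{M+1-m}$ with $P\ge2$, for which $\frac12\log P\le R_m^*\le\frac12\log(1+P)$. For this family, every rate vector in $\mathcal R(d)$ falls short of $R^*$ by at least $\frac c2\log P$ in some coordinate.

The proof first discards message points that are hardly used. All remaining points of the lower-numbered senders then become correlated with those of sender $m$. Sender $m$ needs one further dimension to avoid them.

*Proof:* Put $\ell=1+\frac12\log N_0$. Then (1) and (10) give
$$\ell\ge1,\qquad N_0\le e^{2\ell},\qquad N_m\le e^{-2\kappa\ell}N_{m-1}. \tag{11}$$
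If the theorem fails, there is a sequence of power vectors satisfying (11), and numbers $c\to0$, with $(1-c)R^*\in\mathcal R(d)$. We may assume that $\ell$ is bounded or tends to infinity. All asymptotic notation refers to this sequence or a subsequence of it.

For a scheme and $0\le m\le M$, define
$$A_{m,i}=\sum_{j\le m}V_{j,i},\qquad W_{m,i}=Z_i+\sum_{j>m}X_{j,i},\qquad \mathcal F_{m,i}=\operatorname{span}(\xi_{\le m},Y^{i-1}).$$
The variable $A_{m,i}+W_{m,i}$ differs from $\tilde Y_i$ by a linear function of $\tilde Y^{i-1}$. Hence
$$\operatorname{span}(Y^t)=\operatorname{span}(A_{m,i}+W_{m,i}:i\le t). \tag{12}$$
Put $v_{m,i}=\|W_{m,i}\|^2$ and $s_{m,i}=\operatorname{Var}(Y_i|\xi_{\le m},Y^{i-1})$. Then $s_{m,i}$ is the squared distance from $W_{m,i}$ to $\mathcal F_{m,i}$, so $1\le s_{m,i}\le v_{m,i}$. Finally, let
$$T=I(\xi;Y^n)-\sum_mI(\xi_m;Y^n)=\sum_mh(\{m\})-(M-1)h(\emptyset).$$
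Independent schemes have $T\ge0$. This is the dependence balance principle used in [6] and [7].

Call a sequence of schemes of fixed dimension *tight* if $n\to\infty$ and, for $0\le m\le M$,

- (a) $\operatorname{avg}v_{m,i}\le N_me^{o(\ell)}$;
- (b) $\operatorname{avg}\log s_{m,i}\ge\log N_m-o(\ell)$;
- (c) $T\ge-o(n\ell)$.

**Step 1: There is a tight sequence of dimension $d$.** For each power vector, take a sufficiently long scheme from Lemma II. Then (b) and (c) hold.

If $\ell\to\infty$, then (a) follows from $v_{m,i}\le1+M\sum_{j>m}p_{j,i}$. If $\ell$ is bounded, we use downward induction from $v_{M,i}=1$. Conditions (a) and (b) at level $m$, with Jensen's inequality, give $\operatorname{avg}(v_{m,i}-s_{m,i})\to0$. Since $X_{m,i}\in\mathcal F_{m,i}$,
$$v_{m-1,i}\le v_{m,i}+p_{m,i}+2\sqrt{p_{m,i}(v_{m,i}-s_{m,i})}.$$
Averaging and applying the Cauchy–Schwarz inequality gives (a) at level $m-1$.

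Among all tight sequences, along any subsequence and with dimension at most $d$ in every coordinate, choose one of least total dimension. From now on $d$ denotes its dimension. It suffices to prove
$$d_m>d_1+\dots+d_{m-1}\quad\text{for every }m, \tag{13}$$
because (13) implies $d_m\ge2^{m-1}$ by induction.

**Step 2: Selecting a window.** By (a), (b) and Jensen's inequality,
$$\log N_m-o(\ell)\le\operatorname{avg}\log s_{m,i}\le\operatorname{avg}\log v_{m,i}\le\log\operatorname{avg}v_{m,i}\le\log N_m+o(\ell).$$
Since $\ell\ge1$, Lemma I shows that
$$e_i=\sum_m\Big(\Big|\log\frac{v_{m,i}}{N_m}\Big|+\Big|\log\frac{s_{m,i}}{N_m}\Big|\Big)$$
has average $o(\ell)$.

Fix $L$ and cut time into consecutive blocks of $L$ steps. Call a block good if $e_i\le\ell/L^3$ throughout the block and at the following step. All but $o(n)$ steps lie in good blocks.

By the chain rule, $T$ is a sum of contributions from the individual steps, and step $i$ contributes at most $\frac12\log v_{0,i}\le\ell+e_i$. The steps outside good blocks thus contribute at most $o(n\ell)$. By (c), far enough along the sequence some good block contributes at least $-\ell$.

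Restart at that block, and let $L\to\infty$ along a subsequence. We obtain schemes of length $L$, each followed by one more step, such that
$$e_i\le\ell/L^3\quad(1\le i\le L+1),\qquad T\ge-\ell. \tag{14}$$
From now on $T$, $G$, $h$, $K_m$ and $\beta_m$ refer to the first $L$ steps. These schemes again form a tight sequence. Since $X_{m,i}=W_{m-1,i}-W_{m,i}$, we have $p_{m,i}\le4e^{3\ell}$, and so $\beta_m=e^{o(L\ell)}$.

**Step 3: Every direction is used.** We claim that for some $c_1>0$, eventually
$$G_m\ge e^{c_1L\ell}I\quad\text{for all }m. \tag{15}$$
Otherwise, along a subsequence, some fixed sender $m$ has a unit vector $w$ with $w^TG_mw\le e^{\epsilon L\ell}$, where $0<\epsilon\to0$. We remove this direction in three moves.

First, multiply all coefficients of all senders by $\gamma=e^{-\epsilon L\ell}/L$. By (3), the posterior covariance of $\gamma\xi$ in the new scheme is at most that of $\xi$ in the old one. So no $v_{j,i}$ increases. By (2), each $h(S)$ changes by at most $D\log(1/\gamma)=o(L\ell)$. The sequence remains tight.

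Second, let $f=w^T\xi_m$, and delete from $V_{m,i}$ its component $b_if$ along $f$. After the first move, $\sum_ib_i^2\le L^{-2}$. For $x\in\operatorname{span}(\xi)$ and $t\in\mathbb R^L$, the variable $x+\sum_it_i\tilde Y_i$ changes by at most $|t|/L$ in norm. Its norm is at least $|t|$ because of the noise. Thus all these norms change by a factor in $[1-1/L,\,1+1/L]$, and each $h(S)$ changes by $O(1)$. Also, $v_{j,i}=\operatorname{Var}(\tilde Y_i-A_{j,i}|\tilde Y^{i-1})\ge1$, and $A_{j,i}$ changes by at most $1/L$ in norm. So $v_{j,i}$ changes by a factor $1+O(1/L)$. The sequence remains tight.

Third, write $\xi_m$ in an orthonormal basis containing $w$, and discard the coordinate $f$, which is no longer transmitted. This leaves $h(\emptyset)$ and every $v_{j,i}$ unchanged, and it decreases no $h(S)$.

The result is a tight sequence of smaller total dimension. This contradiction proves (15).

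**Step 4: Every linear combination of message points is learned.** Let $\Delta$ be the block-diagonal part of $G$, so that $G\le M\Delta$. By (2), (4) and (14),
$$-\ell\le T\le\tfrac12\log\det(I+M\Gamma\Delta)-\tfrac12\log\det\Delta+o(L\ell)=\tfrac12\log\det(\Delta^{-1}+M\Gamma)+o(L\ell).$$
Here $\Delta^{-1}\le e^{-c_1L\ell}I$ and $\Gamma\le MI$. It follows that $\Gamma\ge e^{-o(L\ell)}I$. On the other hand, Lemma III and (15) give
$$\operatorname{Cov}(\xi|Y^L)\le M\operatorname{diag}(K_1,\dots,K_M)\le e^{-c_1L\ell+o(L\ell)}I.$$
So eventually
$$\operatorname{Var}(x|Y^L)\le e^{-c_1L\ell/2}\|x\|^2\quad\text{for all }x\in\operatorname{span}(\xi). \tag{16}$$

**Step 5: The higher-numbered senders act almost as white noise.** Put $\eta=L^{-3}$. By (14), the cosine of the angle between $W_{m,i}$ and $\mathcal F_{m,i}$ is
$$\sqrt{1-s_{m,i}/v_{m,i}}\le r:=\sqrt{1-e^{-\eta\ell}}.$$
We have $1+r\le e^{\sqrt\eta\,\ell}$ and $1-r=e^{-\eta\ell}/(1+r)\ge e^{-2\sqrt\eta\,\ell}$. Hence, for $y\in\mathcal F_{m,i}$, $t\in\mathbb R$ and $i\le L+1$,
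$$e^{-3\sqrt\eta\,\ell}\big(\|y\|^2+N_mt^2\big)\le\|y+tW_{m,i}\|^2\le e^{3\sqrt\eta\,\ell}\big(\|y\|^2+N_mt^2\big). \tag{17}$$
By (12), $\mathcal F_{m,i}$ contains $W_{m,1},\dots,W_{m,i-1}$. We may therefore apply (17) $L$ times. Since $L\sqrt\eta\to0$, we obtain, uniformly in $x\in\operatorname{span}(\xi_{\le m})$ and $t\in\mathbb R^L$,
$$\Big\|x+\sum_{i\le L}t_iW_{m,i}\Big\|^2=e^{o(\ell)}\big(\|x\|^2+N_m|t|^2\big). \tag{18}$$

**Step 6: Counting dimensions.** Fix $m\ge1$. Let $X=X_{m,L+1}$ and $u=\operatorname{Var}(X|\xi_{<m},Y^L)$. For $y\in\mathcal F_{m-1,L+1}$ we have $X-y\in\mathcal F_{m,L+1}$, so (17) gives
$$\|W_{m-1,L+1}-y\|^2=e^{o(\ell)}\big(\|X-y\|^2+N_m\big).$$
First set $y=0$, and then minimize over $y$. By (14), both $\|X\|^2$ and $u$ have the form $N_{m-1}e^{o(\ell)}-N_m$. By (11), whether $\ell$ is bounded or tends to infinity, this means
$$\|X\|^2=P_me^{o(\ell)},\qquad u=P_me^{o(\ell)}. \tag{19}$$
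In particular $X\ne0$, so $d_m\ge1$. This proves (13) for $m=1$.

Now let $m\ge2$. On $\operatorname{span}(\xi_{<m})$ define the operator
$$Cx=\sum_{i\le L}\langle x,A_{m-1,i}\rangle A_{m-1,i}.$$
For $x$ in this space, (12) and (18) at level $m-1$ give
$$\operatorname{Var}(x|Y^L)=e^{o(\ell)}\min_t\Big(\Big\|x-\sum_it_iA_{m-1,i}\Big\|^2+N_{m-1}|t|^2\Big)=e^{o(\ell)}\big\langle x,(I+C/N_{m-1})^{-1}x\big\rangle.$$
Comparing with (16), we see that all eigenvalues of $C/N_{m-1}$ tend to infinity. Thus $C$ is invertible and
$$\operatorname{Var}(x|Y^L)=e^{o(\ell)}N_{m-1}\langle x,C^{-1}x\rangle. \tag{20}$$

Next take $t_i=\langle C^{-1}x,A_{m-1,i}\rangle$. Then $\sum_it_iA_{m-1,i}=x$ and $|t|^2=\langle x,C^{-1}x\rangle$. By (12), each $A_{m-1,i}+W_{m,i}$ lies in $\operatorname{span}(\xi_m,Y^L)$. So (18), (20) and (11) show that eventually, for all such $x$,
$$\operatorname{Var}(x|\xi_m,Y^L)\le\Big\|\sum_it_iW_{m,i}\Big\|^2=e^{o(\ell)}N_m\langle x,C^{-1}x\rangle\le e^{-\kappa\ell}\operatorname{Var}(x|Y^L). \tag{21}$$

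Let $\mathcal U$ and $\mathcal U'$ be the spans of the residuals, given $Y^L$, of $\xi_{<m}$ and of $\xi_m$ respectively. By (3), their dimensions are $d_1+\dots+d_{m-1}$ and $d_m$. By (21), the orthogonal projection from $\mathcal U$ to $\mathcal U'$ is injective, with all singular values at least $\sqrt{1-e^{-\kappa\ell}}$.

If (13) fails for this $m$, the projection is bijective. Its adjoint, the projection from $\mathcal U'$ to $\mathcal U$, then has the same singular values. Since $X\in\mathcal U'$, we obtain $u\le e^{-\kappa\ell}\|X\|^2$. This contradicts (19), which proves (13) and the theorem. ∎

## VII. Conclusion

Posterior matching needs no outer code to achieve the two-user feedback capacity region: one additional message point is enough. With $M$ users, finitely many message points approach every rate vector that linear feedback achieves. At a corner point, however, the number required doubles with each user, for a total of $2^M-1$.

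The lower bounds concern linear-feedback codes, and we have not made the constant in Theorem IV explicit. We do not know whether, for $M\ge3$, a single finite dimension achieves all of $\mathcal R_{\rm lin}$.

## Appendix: Proof of Lemma II

Consider a linear-feedback code of length $n$. The vector of message points of sender $m$ is an affine function of a centered vector $\zeta_m$ with identity covariance and dimension at most $d_m$, where $\zeta_m$ is a function of that sender's message. Hence
$$X_{m,i}=a_{m,i}^T\zeta_m+g_{m,i}(Y^{i-1})$$
with $g_{m,i}$ affine. Put
$$\tilde Y_i=Y_i-\sum_mg_{m,i}(Y^{i-1})=\sum_ma_{m,i}^T\zeta_m+Z_i.$$
Then $Y^i$ and $\tilde Y^i$ are affine functions of each other.

Take the independent scheme with these coefficients, padded with zeros to dimension $d$. Its variables $V_{m,i}$ and $\tilde Y_i$ have the same second moments as their counterparts in the code. So $p_{m,i}$ is the least mean square error of an affine estimate of $a_{m,i}^T\zeta_m$ from $Y^{i-1}$. It is therefore at most the power that the code uses at time $i$.

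Given the messages in $S$, the output is equivalent to the vector $\big(\sum_{m\notin S}a_{m,i}^T\zeta_m+Z_i\big)_{i\le n}$. By the Gaussian maximum entropy bound, its mutual information with the remaining messages is at most $h(S)$. Fano's inequality gives the stated bound for every achievable rate vector, and a diagonal argument extends it to the closure. ∎
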